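\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand\E{\mathbb E}
\newcommand\av[1]{\langle #1\rangle}
\newcommand\cov{\operatorname{cov}}
\newcommand\var{\operatorname{var}}
\newcommand\diag{\operatorname{diag}}
\newcommand\dd{\mathrm d}
\newcommand\tr{{\mathrm T}}
\newcommand\bW{\mathbf W}
\newcommand\bX{\mathbf X}
\newcommand\bJ{\mathbf J}
\newcommand\bT{\mathbf T}
\newcommand\bA{\mathbf A}
\newcommand\bM{\mathbf M}
\newcommand\bD{\mathbf D}
\newcommand\cR{\mathcal R}
\newcommand\cF{\mathcal F}
\newcommand\cT{\mathcal T}

\title{Tightly balanced random rate networks on finite time intervals:\\
mean-field limit, cancellation of correlations\\ and pairwise covariances}
\author{Claude}
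\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyse networks of $N$ nonlinear rate neurons with fixed random
connections. Each neuron receives about $K$ synapses of size $1/\sqrt K$ from
each excitatory or inhibitory population, where $\log N\ll K\le N$. We assume a
Lipschitz, nondecreasing, piecewise $C^1$ nonlinearity, a fixed time interval,
and a Gaussian initial state close to a balanced solution whose fast population
feedback is stable. Neither the couplings nor the fluctuations need be small.
We prove that the network follows the dynamical mean-field theory of the
balanced state, and that its covariance matrix stays bounded although the norm
of its connectivity diverges. We prove that pairwise covariances cancel the
single-neuron variances in the population feedback. For smooth nonlinearities
and white noise we compute the remainder, of order $1/(N\sqrt K)$. When the
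mean recurrent connectivity is invertible, this establishes for rate networks
the formula of Renart et al.\ for the asynchronous state. Finally, we give
deterministic equations which, for the given connectivity, predict all pairwise
covariances with root-mean-square error $o(N^{-1/2})$.
\end{abstract}

\tableofcontents

\section{Introduction}

This note concerns across-trial variability in a standard model of a cortical
circuit. Every neuron receives about $K$ randomly chosen synapses from each
population, all of one sign and of size $1/\sqrt K$. Excitation and inhibition
are then separately of order $\sqrt K$, and so is the norm of the connectivity
matrix. \citet{HL} proposed deterministic equations for all the means and
covariances of a given nonlinear network, and tested them on connectivity of
this kind. They assumed that membrane potentials are Gaussian, and relied on
dominant inhibition to keep the average correlation weak. We prove these two
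properties in the large-network limit and find moment equations that become
exact in that limit.

The physics of this regime is well developed. The balanced state is due to
\citet{vVS}. Its mean-field theory for rate neurons, which extends that of
\citet{SCS}, is due to \citet{KS} and \citet{HH}. \citet{Renart} argued that
fast feedback cancels the correlations caused by shared input, even in dense
networks (see also \citealp{HTD}), and \citet{KTG} calculated how strong
feedback reduces the variance of a population readout. None of these
derivations is a proof. Rigorous mean-field limits for random connections treat
weights whose means are zero or of order $1/N$, so that the matrix has bounded
norm \citep{BAG,CT,DLZ,FT,AH}. This excludes weights of one sign and of size
$1/\sqrt K$. The rigorous work on strong balanced coupling that we know of does
not treat such quenched random connections \citep{MV,QT}. For individual pairs,
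\citet{SH} conjectured that a nonlinear random network has the covariances of a
linear one with an additional effective noise. \citet{Clark} derived this by a
non-rigorous cavity calculation for centred i.i.d.\ weights.

We treat strong coupling and quenched disorder together. The results are the
mean-field limit with a bound on all covariances (Theorem~\ref{th:mf}), the
cancellation of correlations (Theorem~\ref{th:cancel} and
Corollary~\ref{cor:renart}), and equations for individual neurons and pairs
(Theorem~\ref{th:pairs}). They hold on any fixed time interval, for Lipschitz,
nondecreasing, piecewise $C^1$ nonlinearities, when the network starts near a
balanced solution with stable population feedback. We do not treat the
stationary limit at fixed $N$, and supralinear power laws must be capped at
some arbitrary level. The main step is to show that, outside an event of
exponentially small probability, the potentials are Lipschitz functions of the
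noise with a constant independent of both $N$ and $K$.

Section~\ref{sec:theory} states the results and proves them, first without the
population feedback and then with it. Section~\ref{sec:examples} constructs
balanced solutions and applies the results to an inhibition-dominated network
and to an inhibition-stabilized one.

\section{Theoretical results}\label{sec:theory}

\paragraph{Notations}
Angle brackets, $\var$ and $\cov$ refer to trials at fixed connectivity, and
$\tilde z=z-\av z$. For vectors, $|\cdot|$ is the Euclidean norm and
$|\cdot|_N=N^{-1/2}|\cdot|$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and
$\|\cdot\|_4$ are the operator, Frobenius and entrywise $\ell^4$ norms. The
quadratic Wasserstein distance is $d_2$. A vector indexed by populations is
identified, where needed, with the vector indexed by neurons that is constant
on each population. Constants $C,c'>0$ may depend on the model parameters and
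the time interval, but not on $N$ or $K$.

\subsection{Model setup}

There are $P$ populations, of sizes $N_a$ with $N_a/N\to\alpha_a>0$. We assume
\[
K\le\min_aN_a,\qquad K/\log N\to\infty,\qquad K/N\to\kappa\ge0,
\]
and put $g=\sqrt K$. Given a fixed $P\times P$ matrix $\bJ$, the weights are
drawn once and independently. For $i\in a$ and $j\in b$,
\[
W_{ij}=J_{ab}/\sqrt K\ \text{ with probability }K/N_b,\qquad
W_{ij}=0\ \text{ otherwise.}
\]
Dale's law corresponds to each column of $\bJ$ having one sign. On a fixed
interval $[0,t_*]$, neuron $i\in a$ has rate $r_i=f(u_i)$ and obeys
\begin{equation}\label{eq:model}
\dd u_i=\frac{\dd t}{\tau_a}\Big(-u_i+gH_a(t)+h_a(t)+\sum_jW_{ij}r_j+\eta_i\Big)
+\sigma_a\,\dd B_i .
\end{equation}
Here $H$ is $C^1$ and $h$ is continuous. The function $f$ is nondecreasing,
nonconstant, Lipschitz, and $C^1$ outside a finite set, on which we put $f'=0$.
This covers threshold-linear functions, sigmoids and capped threshold power
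laws.

The $B_i$ are standard Brownian motions. The $\eta_i$ are centred stationary
Ornstein--Uhlenbeck processes whose law depends only on $a$. The initial value
$u_i(0)$ is Gaussian, with variance $s_a^2>0$ and a mean specified below. All
these sources are independent of one another and of $\bW$. Either noise may
vanish, or both, in which case trials differ only in their initial state. We
study, at times $t$ and $s$,
\[
\mathbf\Sigma(t,s)=\cov(u(t),u(s)),\qquad
\mathbf\Lambda(t,s)=\cov(r(t),r(s)),\qquad
\bar r_a=\frac1{N_a}\sum_{i\in a}r_i .
\]

Let $\bT=\diag(\tau_a)$ and $\bX=\bW-\E\bW$. Then
\begin{equation}\label{eq:moments}
N_b\,\E X_{ij}^2\to S_{ab}\equiv J_{ab}^2(1-\kappa/\alpha_b),\qquad
\E|X_{ij}|^k\le C^kN^{-1}K^{1-k/2}\quad(k\ge2).
\end{equation}
The entries of $\bX$ are independent, centred and bounded by $C/\sqrt K$, and
their variances have bounded row and column sums. For such matrices
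$\mathbb P(\|\bX\|>C+y)\le2Ne^{-c'Ky^2}$ \citep[Corollary 3.12 and Remark
3.13]{BvH}. So for some $C_0$ the event $\Omega=\{\|\bX\|\le C_0\}$ has
probability tending to one.

The cumulative noise $\xi_i$, its filtered version $\chi_i$ and the membrane
filter $\cF_a$ are defined by
\begin{gather*}
\xi_i(t)=\tilde u_i(0)+\frac1{\tau_a}\int_0^t\eta_i\,\dd s+\sigma_aB_i(t),\qquad
\chi_i(t)=\xi_i(t)-\frac1{\tau_a}\int_0^t\chi_i\,\dd s,\\
(\cF_ay)(t)=\frac1{\tau_a}\int_0^te^{-(t-s)/\tau_a}y(s)\,\dd s .
\end{gather*}
Note that $\var\chi_i(t)\ge s_a^2e^{-2t/\tau_a}$.

\subsection{The limiting equations}

Let $m:[0,t_*]\to\mathbb R^P$ be continuous. The mean-field description of $n$
trials of one neuron of population $a$ is
\begin{equation}\label{eq:dmft}
U_a^k=m_a+\chi_a^k+\cF_aY_a^k,\qquad
\E\,Y_a^k(t)Y_a^l(s)=\sum_bS_{ab}\,\E f(U_b^k(t))f(U_b^l(s)),
\end{equation}
for $k,l\le n$. The $\chi_a^k$ are independent copies of $\chi_i$, $i\in a$,
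and $(Y_a^k)_k$ is a centred Gaussian process independent of them.

\begin{lemma}\label{lem:fixed}
For any Lipschitz $f$, Equation~\eqref{eq:dmft} has a solution, unique in law.
\end{lemma}

\begin{proof}
Give $\mathfrak H=L^2([0,t_*],\mathbb R^n)$ the squared norm
$\int e^{-2\beta t}|z|^2\dd t$. Let $Q=(Q_a)$ be laws on $\mathfrak H$ with
finite second moments. Define $\cT(Q)_a$ as the law of $(U_a^k)_k$ when the
covariance of $Y_a$ is computed from $Q$. Given couplings $(Z_b,Z_b')$ of $Q_b$
and $Q_b'$, choose $(Y_a,Y_a')$ jointly Gaussian, with covariance the
$S_{ab}$-weighted sum of the second moments of $(f(Z_b),f(Z_b'))$. Then
$\E\|Y_a-Y_a'\|^2\le C\sum_b\E\|Z_b-Z_b'\|^2$. Since
$\|\cF_a\|\le(1+\beta\tau_a)^{-1}$, the map $\cT$ contracts $\max_ad_2$ by a
factor $1/2$ when $\beta$ is large.
\end{proof}

By uniqueness, the solutions are exchangeable in $k$ and consistent in $n$.
Write $U_a=U_a^1$ and
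\[
\bar\nu_a=\E f(U_a),\qquad\bar\gamma_a=\E f'(U_a),\qquad
\bar\Sigma_a(t,s)=\tfrac12\E\big[(U_a^1-U_a^2)(t)\,(U_a^1-U_a^2)(s)\big].
\]
Define $\bar\Lambda_a$ like $\bar\Sigma_a$, with $f(U_a^k)$ in place of
$U_a^k$. The gains $\bar\gamma_a$ are positive and continuous in time.

The strong feedback acts along $\cR=\operatorname{range}(\bT^{-1}\bJ)$. We call
$m$ a \emph{balanced solution} if, for all $t\le t_*$,
\begin{equation}\label{eq:balance}
H(t)+\bJ\bar\nu(t)=0,\qquad
c^\star(t)\equiv m(t)-m(0)+\int_0^t\bT^{-1}(m-h)\,\dd s\in\cR .
\end{equation}
The second condition is automatic if $\bJ$ is invertible. We call the solution
\emph{stable} if, for all $t\le t_*$, the restriction to $\cR$ of
\[
\bA(t)=\bT^{-1}\bJ\diag(\bar\gamma_a(t))
\]
has only eigenvalues of negative real part. This is a condition on a
$P\times P$ matrix. It does not ask that the $N$-dimensional dynamics be
stable.

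\subsection{Summary of equations and results}

Fix a stable balanced solution and start the network with
$\av{u(0)}=m(0)+c_0$, where $c_0\in\cR$. There is a radius $\rho_0>0$,
independent of $N$, such that the following three theorems hold for
$|c_0|\le\rho_0$. Limits are taken as $N\to\infty$, in probability over $\bW$.

\begin{theorem}[Balanced state]\label{th:mf}
(a) Let $t_0>0$; if $c_0=0$ one may take $t_0=0$. For every population,
\[
\Big\langle\sup_{t_0\le t\le t_*}
d_2\Big(\frac1{N_a}\sum_{i\in a}\delta_{u_i(t)},\ \operatorname{law}U_a(t)\Big)^2
\Big\rangle\to0 .
\]
In particular $\bar r(t)\to\bar\nu(t)$ for $t>0$.

(b) With probability tending to one,
$\|\mathbf\Sigma(t,s)\|+\|\mathbf\Lambda(t,s)\|\le C$ for all $t,s\le t_*$.
Hence covariances between distinct neurons have root mean square
$O(N^{-1/2})$, and their average over any two populations is $O(1/N)$.
\end{theorem}

\begin{theorem}[Cancellation]\label{th:cancel}
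Let $0<t\le t_*$.

(a) $N\cov(\bJ\bar r(t))\to0$.

(b) If $f$ is $C^3$ with bounded second and third derivatives, then
\[
N\sqrt K\,\cov\big(\bT^{-1}\bJ\bar r(t)\big)\to
\int_0^\infty e^{y\bA(t)}\,\mathbf Q(t)\,e^{y\bA(t)^\tr}\dd y,
\]
where $\mathbf Q=\bT^{-1}\bJ\diag\big(\sigma_a^2\,\E f'(U_a)^2/\alpha_a\big)
\bJ^\tr\bT^{-1}$.
\end{theorem}

Independent neurons would give $\bJ\bar r$ a covariance of order $1/N$. Part
(a) says that the pairwise covariances remove this term exactly.

Individual neurons are described by the equations in the box. In them, $G_a$ is
a centred Gaussian process with covariance $\bar\Sigma_a$, and $i\in a$.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Moment equations for a given connectivity}
\begin{align*}
&\textsc{Mean}&\mu_i&=m_a+\cF_a(\bX\nu)_i,\qquad\nu_i=\E f(\mu_i+G_a)\\
&\textsc{Gain}&\gamma_i&=\E f'(\mu_i+G_a)\\
&\textsc{Fluctuations}&z_i&=\chi_i+\cF_a\sum_jX_{ij}(\gamma_jz_j+\zeta_j)
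\end{align*}
The $\zeta_i$ are independent centred Gaussian processes, independent of
$\chi$, with the autocovariance $R_i(t,s)$ of $f(\mu_i+G_a)-\gamma_iG_a$.
The predictions $\hat{\mathbf\Sigma}$ and $\hat{\mathbf\Lambda}$ are the
covariances of $(z_i)$ and $(\gamma_iz_i+\zeta_i)$ in this linear system.
}}
\medskip

\begin{theorem}[Neurons and pairs]\label{th:pairs}
Let $0<t,s\le t_*$.

(a) Potentials are asymptotically Gaussian across trials:
\[
\frac1N\sum_a\sum_{i\in a}d_2\Big(\operatorname{law}\big(u_i(t),u_i(s)\mid\bW\big),\
\operatorname{law}\big((\mu_i+G_a)(t),(\mu_i+G_a)(s)\big)\Big)^2\to0 .
\]

(b) $\|\mathbf\Sigma(t,s)-\hat{\mathbf\Sigma}(t,s)\|_F+
\|\mathbf\Lambda(t,s)-\hat{\mathbf\Lambda}(t,s)\|_F=o(\sqrt N)$.
\end{theorem}

The root-mean-square error per pair in (b) is $o(N^{-1/2})$, below the scale of
the covariances in Theorem~\ref{th:mf}(b). The equations differ from those of
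\citet{HL} in two ways. The large mean part of $\bW$ enters only through the
balance condition. There is also an extra source $\zeta$, of the kind proposed
by \citet{SH}.

\subsection{The network without its population feedback}

We first study the \emph{reference network}, driven by the same noise:
\begin{equation}\label{eq:ref}
u^\circ=m+\chi+\cF\bX r^\circ,\qquad r^\circ=f(u^\circ).
\end{equation}
Choose bounded smooth functions $f_\ell$, each with bounded derivatives, that
tend to $f$ locally uniformly and have no larger Lipschitz constant. Let
$u^{\circ\ell}$ solve \eqref{eq:ref} with $f_\ell$ and the same $m$.

\begin{lemma}\label{lem:mf}
Take $n$ independent trials of \eqref{eq:ref} with the same $\bX$. Consider the
empirical law over $i\in a$ of the $2n$ potentials of neuron $i$ at times $t$
and $s$. Let $\varepsilon_N$ be the supremum over $a,t,s$ of its $d_2$-distance
to the law of $(U_a^k(t),U_a^k(s))_k$. Then $\av{\varepsilon_N^2}\to0$ in
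probability, for any Lipschitz $f$.
\end{lemma}

\begin{proof}
We use a cavity argument. Until Step 3, $f$ is bounded. Probabilities refer to
weights and noise together.

\emph{Step 1: a neuron's output does not return to it.} Fix $i\ne i'$ in
population $a$. In one trial, replace their outputs by a prescribed pair $z$ of
measurable paths bounded by $\sup|f|$. Let $r^z$ be the rates of the other
neurons, so that $r^0$ is the cavity network. These rates do not involve rows
$i,i'$ of $\bX$.

Let $\Omega'\supset\Omega$ be the event that the remaining rows form a matrix
of norm at most $C_0$. On $\Omega'$, Gronwall's inequality gives
\[
\sup_t|r^z(t)-r^{z'}(t)|\le C\max_b\sup_t|\cF_b(z-z')(t)| .
\]
By the Arzel\`a--Ascoli theorem, the set of paths $z$ is totally bounded for
the seminorm on the right.

Put $\phi(z)=\sum_{j\ne i,i'}X_{ij}(r_j^z-r_j^0)$. For fixed $z$, independence
gives $\E[1_{\Omega'}\phi(z)(t)^2]\le C/N$. On $\Omega$, the function $\phi$ is
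bounded and Lipschitz in the seminorm. A finite net therefore shows that
$\sup_z\int\phi(z)^2\dd t\to0$ in probability.

Now take for $z$ the actual outputs. As $X_{ii}$ and $X_{ii'}$ are $O(1/g)$,
the input $(\bX r^\circ)_i$ differs from
\[
y_i=\sum_{j\ne i,i'}X_{ij}r_j^0
\]
by a term that is bounded on $\Omega$ and tends to zero in $L^2(\dd t)$ in
probability. The same holds for $i'$ and for each trial.

\emph{Step 2: self-consistency.} Let $Q_a^N$ be the empirical law in
$\mathfrak H$ of the $n$-trial paths in population $a$. Let
$\varphi(z)=\exp(\mathrm i(\theta,z)_{\mathfrak H})$, and let $\psi$ be its
integral against $\cT(Q^N)_a$.

Condition on the cavity networks of all $n$ trials. Then
$m_a+\chi_i+\cF_ay_i$ and its counterpart for $i'$ are independent. Expand the
characteristic function of each $X_{ij}$ to second order. By
\eqref{eq:moments} the total remainder is $O(1/g)$. On $\Omega$ the cavity
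rates differ from the true ones by $O(N^{-1/2})$ in $|\cdot|_N$. So the
conditional expectation of $\varphi$ at either path is $\psi+o(1)$ in
probability. With Step 1 this gives
\[
\E\big[(\varphi(u_i^\circ)-\psi)\overline{(\varphi(u_{i'}^\circ)-\psi)}\big]\to0 .
\]
By exchangeability, $\int\varphi\,\dd Q_a^N-\psi\to0$ in mean square.

Equation~\eqref{eq:moments} bounds the fourth moments of $y_i$. Hence
$\E[1_\Omega\|u_i^\circ-m_a\|^4]\le C$ in the Sobolev norm of order $1/4$, and
the same bound holds under $\cT(Q^N)_a$. Such bounds define $d_2$-compact sets,
so the pair $(Q^N,\cT(Q^N))$ is tight. In any limit its two components have the
same characteristic functions. Thus their distance tends to zero in
probability. Since $\cT$ is a contraction, $Q^N$ tends to its fixed point.

\emph{Step 3: unbounded $f$.} On $\Omega$, Gronwall's inequality gives
\begin{equation}\label{eq:approx}
\sup_t|u^\circ-u^{\circ\ell}|_N^2\le C\int_0^{t_*}|(f-f_\ell)(u^{\circ\ell})|_N^2\,\dd t .
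\end{equation}
By Step 2, the right side converges to an integral against Gaussian laws. Their
means and variances are bounded uniformly in $\ell$, again by Gronwall's
inequality. So this integral tends to zero as $\ell\to\infty$. It also bounds,
up to a constant, the squared distance from the fixed point for $f_\ell$ to its
image under $\cT$. The fixed points therefore converge, and the conclusion of
Step 2 extends to $f$.

\emph{Step 4: fixed times.} On $\Omega$ we have
$\sup_t|u^\circ|_N\le C(1+\sup_t|\chi|_N)$, which has bounded moments of all
orders. By \eqref{eq:ref}, the path $u^\circ$ has a modulus of continuity in
$|\cdot|_N$ that tends to zero in mean square, uniformly in $N$. Values at a
given time can thus be replaced by short time averages, uniformly in that time.
This proves $\E[1_\Omega\varepsilon_N^2]\to0$.
\end{proof}

The second fact we need is that no choice of gains focuses the influence of a
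typical neuron on a single other neuron. Consider products
\begin{equation}\label{eq:word}
\bM=\bD_0\bX\bD_1\cdots\bX\bD_p\,\bX^\tr\bD_{p+1}\cdots\bX^\tr\bD_{p+q},
\end{equation}
with $p$ factors $\bX$, $q$ factors $\bX^\tr$ and diagonal $\bD_l$. Put
$\bM^\flat=\bM$ if $p\ne q$. If $p=q$, let $\bM^\flat$ be the off-diagonal part
of $\bM$.

\begin{lemma}\label{lem:word}
For fixed $p,q$, the supremum of $N^{-1}\|\bM^\flat\|_4^4$ over all
$\|\bD_l\|\le1$ tends to zero in probability.
\end{lemma}

\begin{proof}
Fix the $\bD_l$ and expand $\E\sum_{ij}(M^\flat_{ij})^4$ over quadruples of
walks from $i$ to $j$. The distinct entries of $\bX$ that occur are the edges
of a connected directed graph, and each must occur at least twice. By
\eqref{eq:moments}, graphs that are not trees contribute $O(1)$ in total. In a
tree with $i\ne j$ some edge is used by all four walks, so such trees
contribute $O(N/K)$. In a tree with $i=j$, each walk crosses every edge equally
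often in the two directions. This forces $p=q$, and then the diagonal has been
removed. Thus $\E\|\bM^\flat\|_4^4\le CN/K$.

Fix $\epsilon>0$. For large $N$, the set $\mathcal A$ of connectivities in
$\Omega$ with $\|\bM^\flat\|_4^4\le\epsilon N$ has probability at least $1/2$.
Let $Z$ be the number of entries of $\bW$ that must be changed to reach
$\mathcal A$. Revealing the entries one at a time gives a martingale for $Z$
with increments at most $1$ and total conditional variance at most $PNK$. The
inequality of \citet{Freedman} reads
\[
\mathbb P(|Z-\E Z|>y)\le2\exp\big(-y^2/(2PNK+2y)\big).
\]
Since $\mathbb P(Z=0)\ge1/2$, we get $\E Z\le C\sqrt{NK}$, and then
$\mathbb P(Z>\epsilon NK)\le e^{-c'NK}$ with $c'=c'(\epsilon)$.

On $\Omega\cap\{Z\le\epsilon NK\}$, a nearest element of $\mathcal A$ has
$\|\bX-\bX'\|_F^2\le C\epsilon N$. Its product $\bM'$ satisfies
$\|\bM-\bM'\|_4^4\le C\|\bM-\bM'\|_F^2\le C\epsilon N$. Hence
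$\|\bM^\flat\|_4^4\le C\epsilon N$.

Finally, $\|\bM^\flat\|_4$ is convex in each $\bD_l$, so the supremum is
attained at one of $2^{(p+q+1)N}$ choices of signs. Since $K\to\infty$, a union
bound finishes the proof.
\end{proof}

Convergence in probability can be checked along almost surely convergent
subsequences. \emph{In proving the three theorems we therefore fix a
deterministic sequence of connectivities} in $\Omega$ along which the
conclusions of Lemmas~\ref{lem:mf} and~\ref{lem:word} hold, for all $n,p,q$ and
for $f$ and all $f_\ell$. Only the noise remains random.

\subsection{Calculation of means and covariances}

The initial state and the noises are linear functions of one isonormal Gaussian
process $\omega$. We write $\nabla$ for the Malliavin derivative, and use
``Lipschitz in the noise'' in the sense of Cameron--Martin shifts. Because
neurons have independent noise,
\[
\|\nabla\xi(t)\|+\|\nabla\eta(t)\|\le C,\qquad
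\|\nabla\xi(t)-\nabla\xi(s)\|\le C|t-s|^{1/2}.
\]
We use two standard facts \citep{Ledoux,NP}. An $L$-Lipschitz functional
satisfies $\mathbb P(|\tilde F|>y)\le2e^{-y^2/2L^2}$. Also, with
$\omega_\theta=\theta\omega+\sqrt{1-\theta^2}\,\omega'$ and $\omega'$ an
independent copy,
\begin{equation}\label{eq:covid}
\cov(F,F')=\int_0^1\av{\nabla F(\omega)\cdot\nabla F'(\omega_\theta)}\,\dd\theta .
\end{equation}
This contains the Poincar\'e inequality $\var F\le\av{|\nabla F|^2}$. By
Gronwall's inequality $u^\circ(t)$ is $C$-Lipschitz in the noise, so
$u^\circ(t)$ and $r^\circ(t)$ have covariance matrices of bounded norm.

We will also use that, for random vectors $y$ and $y'$,
\begin{equation}\label{eq:bessel}
\|\cov(y,y')\|_F^2\le\av{|\tilde y|^2}\,\|\cov(y')\| .
\end{equation}
Indeed, row $i$ has squared norm
$\sup_{|w|=1}\cov(y_i,w\cdot y')^2\le\var(y_i)\|\cov(y')\|$.

\begin{lemma}\label{lem:single}
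Theorem~\ref{th:pairs}(a) holds for $u^\circ$, for all $t,s\in[0,t_*]$.
\end{lemma}

\begin{proof}
Let $\mathbf V$ be the covariance of $(G_a(t),G_a(s))$. For
$y^1,\dots,y^n\in\mathbb R^2$ with average $\bar y$, put
\[
\varphi_n(y)=d_2\Big(\frac1n\sum_k\delta_{y^k},\ \mathcal N(\bar y,\mathbf V)\Big)^2 .
\]
This function is continuous, grows quadratically, and depends only on
differences between the $y^k$. The differences between the vectors
$(U_a^k(t),U_a^k(s))$ have the same joint law as those of i.i.d.\
$\mathcal N(0,\mathbf V)$ vectors. So the expectation of $\varphi_n$ under
\eqref{eq:dmft} tends to zero as $n\to\infty$.

Let $y_i=(u_i^\circ(t),u_i^\circ(s))$ and evaluate $\varphi_n$ on $n$ trials of
it. Joint convexity of $d_2^2$ and the bound on the variances give
\[
d_2\big(\operatorname{law}y_i,\ \mathcal N(\av{y_i},\mathbf V)\big)^2
\le2\av{\varphi_n}+C/n .
\]
Average over $i\in a$, apply Lemma~\ref{lem:mf}, and let $n\to\infty$. This
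proves the claim with $\av{u_i^\circ}$ in place of $\mu_i$.

In particular $\av{r_i^\circ}=\E f(\av{u_i^\circ}+G_a)$, up to an error whose
norm $|\cdot|_N$ is bounded and tends to zero at each time. Compare
$\av{u^\circ}=m+\cF\bX\av{r^\circ}$ with the equation for $\mu$. Gronwall's
inequality gives $\sup_t|\av{u^\circ}-\mu|_N\to0$.
\end{proof}

\begin{lemma}\label{lem:pairs}
Theorem~\ref{th:pairs}(b) holds for $u^\circ$.
\end{lemma}

\begin{proof}
Put $\Delta_i=\tilde r_i^\circ-\gamma_i\tilde u_i^\circ$. Then
$\tilde u^\circ$ solves the boxed linear system exactly, with $\Delta$ in place
of $\zeta$. The solution kernels of that system are deterministic and bounded
in operator norm. By Lemma~\ref{lem:single},
$\sum_i|\cov(\Delta_i(t),\Delta_i(s))-R_i(t,s)|^2=o(N)$. By dominated
convergence in time, it remains to show for all $t,s$ that
\begin{equation}\label{eq:resid}
\|\cov(\Delta(t),\chi(s))\|_F^2+
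\sum_{i\ne j}\cov(\Delta_i(t),\Delta_j(s))^2=o(N).
\end{equation}

\emph{Smooth case.} Replace $f$ by $f_\ell$, and in the definition of $\Delta$
replace $\gamma_i$ by $\av{f_\ell'(u_i^{\circ\ell})}$. We drop the
superscripts. Then $\nabla\Delta_i=\delta_i\nabla u_i$, where
$\delta_i=f'(u_i)-\av{f'(u_i)}$ is centred. We apply \eqref{eq:covid} twice, in
the spirit of \citet{Chatterjee}.

Iterate $\nabla u=\nabla\chi+\cF\bX\diag(f'(u))\nabla u$ and insert the result
in \eqref{eq:covid}. Each of the two covariance matrices becomes a sum over
$p,q\ge0$ of integrals of
\[
\av{\diag(\delta(t))\,\bM},
\]
with $\bM$ as in \eqref{eq:word}. The time integrals run over simplices, so the
$(p,q)$ term has operator norm at most $C^{p+q+1}/(p!\,q!)$. It is enough to
treat each term separately. The diagonals of the $\bD_l$ have bounded entries
and are $C$-Lipschitz vectors in $(\omega,\omega')$, with $C$ now depending on
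$\ell$. The matrix $\bD_0$ is deterministic if $p\ge1$. For
$\cov(\Delta,\chi)$ only $q=0$ occurs. For $\cov(\Delta,\Delta)$ the last
diagonal factor contains $\delta(s;\omega_\theta)$.

The term $p=q=0$ is diagonal, and for $\cov(\Delta,\chi)$ it vanishes because
$\av\delta=0$. Suppose $p\ge\max(q,1)$. Write
$\bM=\bM_{<l}\bD_l\bM_{>l}$ and apply \eqref{eq:covid} to
$\av{\delta_iM_{ij}}=\cov(\delta_i,M_{ij})$. By the product rule, the result is
an average of matrices
\[
\sum_{l=1}^{p+q}(\mathbf G_l\circ\bM_{<l})\,\bM_{>l},\qquad
(\mathbf G_l)_{ik}=\nabla\delta_i\cdot\nabla(\bD_l)_{kk},
\]
where $\circ$ is the entrywise product. We have $\|\mathbf G_l\|\le C$, hence
$\|\mathbf G_l\|_4^4\le CN$. Lemma~\ref{lem:word} gives, for every value of the
noise,
\[
\|\mathbf G_l\circ\bM_{<l}^\flat\|_F\le\|\mathbf G_l\|_4\,\|\bM_{<l}^\flat\|_4=o(\sqrt N).
\]
The matrices $\bM_{<l}^\flat$ and $\bM_{<l}$ differ only if $p=q$ and $l=2p$.
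In that case $\bM_{>l}$ is the identity, and the difference affects only
entries with $i=j$. If $q>p$, transpose and use the centred factor
$\delta(s;\omega_\theta)$ instead. This proves \eqref{eq:resid} in the smooth
case.

\emph{General case.} Let $N\to\infty$ and then $\ell\to\infty$. By
\eqref{eq:approx}, the potentials and rates for $f_\ell$ approach those for $f$
in mean square in $|\cdot|_N$. The variances $\bar\Sigma_a(t,t)$ converge and
stay bounded below. By Lemma~\ref{lem:single} for $f_\ell$ and the identity
$\E f'(y+G)=\E[Gf(y+G)]/\E G^2$, the bounded gains
$\av{f_\ell'(u_i^{\circ\ell})}$ approach $\gamma_i$ in $|\cdot|_N$. So the
residuals converge in mean square in $|\cdot|_N$. Their covariance matrices are
bounded uniformly in $\ell$, and \eqref{eq:bessel} transfers \eqref{eq:resid}
to $f$.
\end{proof}

\subsection{Restoring the fast feedback}

The strong terms in \eqref{eq:model} move all potentials of a population by the
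same amount. Write $u=v+c$ with $c\in\cR$, and let
$\Phi_a(v,y)=N_a^{-1}\sum_{i\in a}f(v_i+y)$. We write $\Phi(v,c)$ for the
vector with entries $\Phi_a(v,c_a)$, so that $\bar r=\Phi(v,c)$. The model
becomes
\begin{align}
v(t)&=m(0)+\xi(t)+\int_0^t\bT^{-1}\big(-v-c+h+\bX f(v+c)\big)\dd s,\label{eq:slow}\\
\dot c&=gx,\qquad x\equiv\bT^{-1}\bJ\big(\Phi(v,c)-\bar\nu\big),\qquad c(0)=c_0.\label{eq:fast}
\end{align}
Here we used $H=-\bJ\bar\nu$. The process $v^\circ=u^\circ-c^\star$ solves
\eqref{eq:slow} with $c=c^\star$.

Let $\mathbf\Pi(t,s)$ be the propagator of $\dot z=g\bA(t)z$ on $\cR$. There
are $C_1,\lambda>0$ such that, for large $g$,
\begin{equation}\label{eq:prop}
\|\mathbf\Pi(t,s)\|\le C_1e^{-2\lambda g(t-s)} .
\end{equation}
This is a classical estimate \citep{FL}. To see it, choose by compactness a $y$
such that $\|e^{y\bA(t)}|_\cR\|\le1/4$ for all $t$. By uniform continuity of
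$\bA$ we then have $\|\mathbf\Pi(t+y/g,t)\|\le1/2$ for large $g$.

Put $\delta_1=\lambda/C_1$. If a path in $\cR$ satisfies
$|\dot z-g\bA z|\le g(\delta_1|z|+b(t))$, then Duhamel's formula and Gronwall's
inequality give
\begin{equation}\label{eq:loop}
|z(t)|\le C_1e^{-\lambda g(t-t_0)}|z(t_0)|+C_1\int_{t_0}^tge^{-\lambda g(t-s)}b(s)\,\dd s .
\end{equation}
The same holds for random paths with $L^2$ norms.

We write $Z=o_*(1)$ if for each $\epsilon>0$ there is a $c'>0$ such that
$\mathbb P(|Z|>\epsilon)\le e^{-c'N}$ for large $N$.

\begin{proposition}\label{prop:key}
There is a $\rho_0>0$ such that the following holds for $|c_0|\le\rho_0$.
Outside an event of probability $e^{-c'N}$, the solution $(v,c)$ coincides on
$[0,t_*]$ with a process $(\hat v,\hat c)$ that satisfies, for any two noise
paths,
\begin{equation}\label{eq:lip}
\sup_t\big(|\hat v-\hat v'|_N+|\hat c-\hat c'|\big)\le C\sup_t|\xi-\xi'|_N .
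\end{equation}
Moreover, uniformly in $t$,
\begin{equation}\label{eq:close}
|v-v^\circ|_N=o_*(1),\qquad|c-c^\star|\le C_1|c_0|e^{-\lambda gt}+o_*(1).
\end{equation}
\end{proposition}

\begin{proof}
Choose $\delta>0$ with $\delta\|\bT^{-1}\bJ\|\le\delta_1$. Then choose $\rho>0$
such that $|\E f'(U_a(t)+y)-\bar\gamma_a(t)|\le\delta/2$ for all $a,t$ and
$|y|\le\rho$. Put $\rho_0=\rho/(2C_1)$.

We force the population gain to stay near its limiting value, using McShane's
formula for a Lipschitz extension:
\[
\hat\Phi_a(t,v,c)=\bar\gamma_a(t)c_a+\inf_{|y-c_a^\star(t)|\le\rho}
\big\{\Phi_a(v,y)-\bar\gamma_a(t)y+\delta|c_a-y|\big\}.
\]
For all arguments,
\begin{equation}\label{eq:hatphi}
|\hat\Phi(t,v,c)-\hat\Phi(t,v',c')-\diag(\bar\gamma)(c-c')|\le\delta|c-c'|+C|v-v'|_N .
\end{equation}
Furthermore $\hat\Phi=\Phi$ whenever $|c-c^\star|\le\rho$ and
\begin{equation}\label{eq:good}
\Big|\frac1{N_a}\sum_{i\in a}f'(v_i+c_a^\star+y)-\bar\gamma_a\Big|\le\delta
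\quad\text{for all $a$ and }|y|\le\rho .
\end{equation}
Let $(\hat v,\hat c)$ solve \eqref{eq:slow}--\eqref{eq:fast} with $\hat\Phi$ in
place of $\Phi$.

\emph{Lipschitz bound.} For two noise paths, \eqref{eq:loop} and
\eqref{eq:hatphi} give
$|\hat c-\hat c'|(t)\le C\sup_{s\le t}|\hat v-\hat v'|_N$. The factor $g$ has
disappeared. Insert this bound in \eqref{eq:slow} and apply Gronwall's
inequality to obtain \eqref{eq:lip}.

\emph{Gains.} The supremum over $a,t$ of the distance between the empirical law
of $u^\circ(t)$ in population $a$ and the law of $U_a(t)$ is
$CN^{-1/2}$-Lipschitz in the noise. Its mean tends to zero by
Lemma~\ref{lem:mf}, so it is $o_*(1)$. The laws of $U_a(t)+y$ form a compact
family without atoms, and $f'$ is bounded with finitely many discontinuities.
Consequently, for any process $w$ with $\sup_t|w-u^\circ|_N=o_*(1)$,
\begin{equation}\label{eq:gain}
\sup_{t,\,|y|\le\rho}\Big|\frac1{N_a}\sum_{i\in a}f'(w_i(t)+y)-\E f'(U_a(t)+y)\Big|=o_*(1).
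\end{equation}
Taking $w=u^\circ$ shows that $v^\circ$ satisfies \eqref{eq:good} outside an
exponentially unlikely event. Hence
$\sup_t|\hat\Phi(t,v^\circ,c^\star)-\bar\nu|=o_*(1)$.

\emph{Comparison.} Mollify $c^\star$ on the time scale $g^{-1/2}$. This gives a
path $c^g$ in $\cR$ with $\sup_t(|c^g-c^\star|+|\dot c^g|/g)\to0$. Apply
\eqref{eq:loop} and \eqref{eq:hatphi} to $z=\hat c-c^g$:
\[
|\hat c-c^\star|(t)\le C_1|c_0|e^{-\lambda gt}+C\sup_{s\le t}|\hat v-v^\circ|_N+o_*(1).
\]
The first term has time integral $O(1/g)$. Equation~\eqref{eq:slow} and
Gronwall's inequality therefore give \eqref{eq:close} for $(\hat v,\hat c)$.

In particular $|\hat c-c^\star|\le\rho/2+o_*(1)$, and \eqref{eq:gain} applies
to $w=\hat v+c^\star$. Outside an exponentially unlikely event we thus have
$\hat\Phi=\Phi$ along the whole path. There $(\hat v,\hat c)$ solves the
original equations, and equals $(v,c)$ by uniqueness.
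\end{proof}

The exceptional event does not affect moments. A direct Gronwall estimate gives
$\sup_t(|v|_N+|c|)\le e^{Cg}(1+\sup_t|\xi|_N)$, and likewise for
$(\hat v,\hat c)$. Since $g\le\sqrt N$, every fixed moment of the difference
between the two processes is exponentially small in $N$. We may therefore apply
the Poincar\'e inequality to $(v,c)$ as if it satisfied \eqref{eq:lip}, and we
omit the exponentially small errors. Concentration also shows that
$\sup_t|u|_N$ and $\sqrt N|\tilde c(t)|$ have bounded moments of all orders.

\begin{proof}[Proof of Theorems~\ref{th:mf} and~\ref{th:pairs}]
By \eqref{eq:lip} and the Poincar\'e inequality, $w\cdot u(t)$ and
$w\cdot r(t)$ have variance at most $C|w|^2$. This is Theorem~\ref{th:mf}(b).
By \eqref{eq:close}, $\av{\sup_{t\ge t_0}|u-u^\circ|_N^2}\to0$. So
Theorem~\ref{th:mf}(a) follows from Lemma~\ref{lem:mf}, and
Theorem~\ref{th:pairs}(a) from Lemma~\ref{lem:single}. Both networks have
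bounded covariance matrices. By \eqref{eq:bessel}, these matrices differ by
$o(\sqrt N)$ in Frobenius norm. Lemma~\ref{lem:pairs} now gives
Theorem~\ref{th:pairs}(b).
\end{proof}

\subsection{Cancellation of correlations}

Note that $\tilde x$ is the fluctuation of $\bT^{-1}\bJ\bar r$.

\begin{proof}[Proof of Theorem~\ref{th:cancel}(a)]
We work on $[t/2,t]$. There $c-c^\star=o_*(1)$ and $\av c-c^\star\to0$,
uniformly. Let $F(s)=\Phi(v(s),\av{c(s)})$, the population rate with the
fluctuation of $c$ removed. By \eqref{eq:gain},
\[
\bar r-F=\diag(\bar\gamma+o_*(1))\,\tilde c,
\]
where the $o_*(1)$ term is bounded. Since $\|\tilde c\|_{L^4}\le CN^{-1/2}$,
\begin{equation}\label{eq:lin}
\tilde x=\bA\tilde c+\bT^{-1}\bJ\tilde F+o(N^{-1/2})
\quad\text{in $L^2$, uniformly in time.}
\end{equation}

Next we show that $\tilde F$ varies slowly. By \eqref{eq:slow} and
\eqref{eq:lip}, $\|\nabla\hat v(s)\|\le C$ and
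$\|\nabla\hat v(t)-\nabla\hat v(s)\|\le C|t-s|^{1/2}$. Put $w=v+\av c$. The
chain rule and the Poincar\'e inequality give $N\av{|\tilde F|^2}\le C$ and
\[
N\av{|\tilde F(t)-\tilde F(s)|^2}\le C|t-s|+C\av{|f'(w(t))-f'(w(s))|_N^2}.
\]
By Lemma~\ref{lem:mf} and \eqref{eq:close}, the last average converges
uniformly in $s$ to $\sum_a\alpha_a\E|f'(U_a(t))-f'(U_a(s))|^2$. This limit
tends to zero as $s\to t$.

Let $z_*\in\cR$ solve $\bA(t)z_*=-\bT^{-1}\bJ\tilde F(t)$, and put
$z(s)=\tilde c(s)-z_*$. By \eqref{eq:lin}, $\dot z=g\tilde x=g(\bA z+b)$ with
\[
b(s)=(\bA(s)-\bA(t))z_*+\bT^{-1}\bJ(\tilde F(s)-\tilde F(t))+o(N^{-1/2}).
\]
Thus $\sqrt N\|b(s)\|_{L^2}\le\varpi(t-s)+o(1)$, for a bounded function
$\varpi$ that tends to $\varpi(0)=0$ at zero. Now \eqref{eq:loop}, started at
$t/2$, gives $\sqrt N\|z(t)\|_{L^2}\to0$. Since
$\tilde x(t)=\bA(t)z(t)+b(t)$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cancel}(b)]
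Put $w=-u+h+\bX r+\eta$. It\^o's formula for $x=\bT^{-1}(H+\bJ\bar r)$ gives
\begin{equation}\label{eq:ito}
\dd x=g\bA_Nx\,\dd t+\bT^{-1}(\dot H+\bJ b)\,\dd t+\bT^{-1}\bJ\,\dd\mathcal M .
\end{equation}
Here $\bA_N$ is $\bA$ with $\bar\gamma_a$ replaced by
$N_a^{-1}\sum_{i\in a}f'(u_i)$, and
\[
b_a=\frac1{N_a}\sum_{i\in a}\Big(\frac{f'(u_i)w_i}{\tau_a}+\frac{\sigma_a^2}2f''(u_i)\Big),\qquad
\dd\mathcal M_a=\frac{\sigma_a}{N_a}\sum_{i\in a}f'(u_i)\,\dd B_i .
\]
We have the following estimates on $[t/4,t]$.
\begin{itemize}
\item By \eqref{eq:gain}, $\bA_N-\bA$ is bounded and $o_*(1)$. So for each
$\epsilon>0$, and for $y=x$ or $y=\tilde x$,
$\|(\bA_N-\bA)y\|_{L^2}\le\epsilon\|y\|_{L^2}+e^{-c'N}$.
\item $\|b\|_{L^2}\le C$. For the modified process the gradients of $b$ and
$\bA_N$ are at most $CN^{-1/2}(1+|w|_N)$. So $\tilde b$ and $\tilde\bA_N$ are
$O(N^{-1/2})$ in $L^2$.
\item By \eqref{eq:prop} and the It\^o isometry, the integrals
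$\int\mathbf\Pi\,\bT^{-1}\bJ\,\dd\mathcal M$ are $O((Ng)^{-1/2})$ in $L^2$.
\end{itemize}
Apply Duhamel's formula with $\mathbf\Pi$ to \eqref{eq:ito} from time $t/4$,
and absorb the term $g(\bA_N-\bA)x$ as in \eqref{eq:loop}. Since $g\le N$, this
gives $\|x\|_{L^2}\le C/g$ on $[t/2,t]$.

Now subtract the mean from \eqref{eq:ito} and start at $t/2$. The fluctuation
of $(\bA_N-\bA)x$ equals that of $(\bA_N-\bA)\tilde x$ plus
$\tilde\bA_N\av x$. The latter is $O(N^{-1/2}/g)$ in $L^2$. The same absorption
therefore gives
\[
\|\tilde x(s)\|_{L^2}\le CN^{-1/2}e^{-\lambda g(s-t/2)}+C(Ng)^{-1/2}.
\]
Substitute this bound back and let $\epsilon\to0$. We obtain
\[
\tilde x(t)=\int_{t/2}^t\mathbf\Pi(t,s)\bT^{-1}\bJ\,\dd\mathcal M(s)+o\big((Ng)^{-1/2}\big)
\quad\text{in }L^2 .
\]
By Theorem~\ref{th:mf}(a), $N$ times the expected quadratic variation rate of
$\bT^{-1}\bJ\mathcal M$ tends to $\mathbf Q(s)$ uniformly on $[t/2,t]$. Put
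$s=t-y/g$ and note that $\mathbf\Pi(t,t-y/g)\to e^{y\bA(t)}$ on $\cR$. The
It\^o isometry and dominated convergence finish the proof.
\end{proof}

\subsection{Unstable feedback}

The stability assumption cannot simply be dropped.

\begin{proposition}
Take a balanced solution for which $\bA(0)$ has an eigenvalue of positive real
part. Let $c_0=0$ and $K/\log^2N\to\infty$. There are $\rho>0$ and $t_N\to0$
such that, with probability tending to one, the vector of population-averaged
potentials is at distance at least $\rho/2$ from $m(t)$ at some $t\le t_N$.
\end{proposition}

\begin{proof}
Choose $\beta>0$ below the largest real part of the eigenvalues and different
from all their real parts. Split $\cR$ into the stable and unstable subspaces
of $\bA(0)-\beta$, and solve a Lyapunov equation on each. This gives a
quadratic form $q$ with $\dot q\ge2\beta q+|z|^2$ along $\dot z=\bA(0)z$, and a
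vector $w\in\cR$ with $q(w)>0$. Put $t_N=\log N/(\beta g)$.

Write $\tilde u(0)$ as $\theta w$ plus an independent Gaussian remainder. The
scalar $\theta$ is Gaussian with variance of order $1/N$. Move $\theta w$ from
$v$ to $c$, and condition on everything but $\theta$. With probability tending
to one the following holds for all $\theta$. As long as $|c|\le\rho$ and
$t\le t_N$, we have $|v(t)-v(0)|_N=o(1)$, and the population gains are within
$\delta$ of $\bar\gamma(0)$. Here $\delta$ is as small as we wish if $\rho$ is
small.

Suppose that two values $\theta,\theta'$ both keep $|c|\le\rho$ until $t_N$.
Put $z=c-c'$ and $y=|v-v'|_N$. Then $|\dot z-g\bA(0)z|\le Cg(\delta|z|+y)$,
$\dot y\le C(y+|z|)$ and $y(0)=0$. For small $\delta$ and large $g$,
\[
\frac{\dd}{\dd t}\big(q(z)-gy^2\big)\ge g\big(2\beta q(z)-Cy^2\big)\ge2\beta g\big(q(z)-gy^2\big).
\]
Hence $C\ge q(z(t_N))\ge N^2q(w)|\theta-\theta'|^2$. These values of $\theta$
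therefore lie in an interval of length $O(1/N)$, which has probability
$O(N^{-1/2})$. For all other values $|c|$ reaches $\rho$ by time $t_N$, while
the population averages of $v$ are still $m(0)+o(1)$.
\end{proof}

\subsection{Spike count statistics}

Return to a stable solution and let $f\ge0$. As in \citet{HL}, let each neuron
emit Poisson spikes at rate $r_i$, without effect on the dynamics. The counts
in a window have covariances $\delta_{ij}\int\av{r_i}+\iint\Lambda_{ij}$. By
Theorems~\ref{th:mf}(b) and~\ref{th:pairs}, the boxed equations predict these
with root-mean-square error $o(N^{-1/2})$.

Lemma~\ref{lem:mf} with $n=2$, together with \eqref{eq:close}, gives
\begin{equation}\label{eq:auto}
\frac1{N_a}\sum_{i\in a}\Lambda_{ii}(t,s)\to\bar\Lambda_a(t,s)\qquad(t,s>0).
\end{equation}
So the rate-weighted average of the single-neuron Fano factors tends to
$1+\iint\bar\Lambda_a/\!\int\bar\nu_a$. The Fano factor of the pooled count of
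population $a$ is instead $1+N_a\var(\int\bar r_a)/\!\int\av{\bar r_a}$. If
$\bJ$ is invertible, this tends to $1$ by Theorem~\ref{th:cancel}(a) and
dominated convergence. The excess variability of single neurons is thus absent
from their sum.

\section{Two example networks}\label{sec:examples}

Balanced solutions exist on every finite interval, whatever the size of the
couplings, provided the required rates are attainable.

\begin{lemma}\label{lem:exist}
Let $\bar\nu_a(t)$ be continuous functions with values in $(\inf f,\sup f)$.
There is a continuous $m$ for which the solution of \eqref{eq:dmft} has these
mean rates.
\end{lemma}

\begin{proof}
Let $Z$ be standard normal and $\varsigma>0$. The equation
$\E f(\vartheta+\varsigma Z)=\bar\nu_a(t)$ has a unique root
$\vartheta_a(t,\varsigma)$. By the implicit function theorem it is continuous,
and locally Lipschitz in $\varsigma$ uniformly in $t$.

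In the map $\cT$ for $n=1$, replace $m_a(t)$ by
$\vartheta_a(t,\min(\varsigma_a(t),\varsigma_*))$. Here $\varsigma_*$ is a
large constant and $\varsigma_a(t)$ is the standard deviation of
$\chi_a+\cF_aY_a$, which is bounded below. In the coupling of
Lemma~\ref{lem:fixed},
$|\varsigma_a(t)-\varsigma_a'(t)|\le\|\cF_a(Y_a-Y_a')(t)\|_{L^2}$. So the new
map is still a contraction for large $\beta$.

At its fixed point, $\E f(U_b)^2\le\bar\nu_b^2+C\varsigma_b^2$ until the first
time the cutoff is reached. Gronwall's inequality then bounds all
$\varsigma_a$ by a constant independent of $\varsigma_*$. For large
$\varsigma_*$ the cutoff is never reached.
\end{proof}

\subsection{Inhibition-dominated network}

Let the weights depend only on the presynaptic population, so that
$J_{ab}=J_b$, with $\sum_bJ_b<0$. Let all populations have the same inputs,
noise, initial variance and time constant. The first connectivity of \citet{HL}
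has this form, with $K=N/10$ and $J_{\rm I}=-3J_{\rm E}$. Their uncapped
quadratic nonlinearity and their weight-dependent input lie outside our
assumptions.

Suppose that $\bar\nu=-H/\sum_bJ_b$ takes values in $(\inf f,\sup f)$. By
symmetry, Lemma~\ref{lem:exist} gives the same $m_a$ for all populations. The
space $\cR$ is spanned by $(1,\dots,1)$, so $m$ is a balanced solution. On
$\cR$ the matrix $\bA$ acts as $\bar\gamma\sum_bJ_b/\tau<0$. The solution is
therefore always stable, and all three theorems apply at any coupling strength.

For a single inhibitory population and smooth $f$,
Theorem~\ref{th:cancel}(b) reads
\[
N\sqrt K\,\var\bar r(t)\to\frac{\tau\sigma^2\,\E f'(U(t))^2}{2|J|\,\E f'(U(t))}.
\]

\subsection{Inhibition-stabilized network with external populations}

Divide the populations into recurrent ones, indexed by ${\rm R}$, and external
ones, indexed by ${\rm X}$. The latter may be absent. Suppose that the external
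rows of $\bJ$ and $H$ vanish and that the block $\bJ_{\rm RR}$ is invertible.
Then $\cR$ is the space of vectors supported on the recurrent populations. The
external neurons are independent, with $\tau_a\dot m_a=-m_a+h_a$. By
Lemma~\ref{lem:exist}, a balanced solution exists whenever
\[
\bar\nu_{\rm R}=-\bJ_{\rm RR}^{-1}(H_{\rm R}+\bJ_{\rm RX}\bar\nu_{\rm X})
\]
has its entries in $(\inf f,\sup f)$. With one excitatory and one inhibitory
recurrent population, it is stable exactly when
\[
\det\bJ_{\rm RR}>0,\qquad
J_{\rm EE}\bar\gamma_{\rm E}(t)/\tau_{\rm E}<|J_{\rm II}|\bar\gamma_{\rm I}(t)/\tau_{\rm I}
\quad\text{for all }t .
\]
This allows $J_{\rm EE}>0$, for which the excitatory population alone would be
unstable at a rate of order $\sqrt K$.

Let $\mathbf L$ be the matrix whose recurrent rows are
$-\bJ_{\rm RR}^{-1}\bJ_{\rm RX}$ and whose external rows form the identity. Put
\[
\mathbf\Theta(t,s)=\mathbf L\,\diag_{b\in{\rm X}}\big(\bar\Lambda_b(t,s)/\alpha_b\big)\,\mathbf L^\tr .
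\]

\begin{corollary}[Asynchronous state]\label{cor:renart}
In this setting, and under the assumptions of Theorem~\ref{th:cancel}(a), for
$t,s>0$,
\[
\frac N{N_aN_b}\sum_{\substack{i\in a,\ j\in b\\ i\ne j}}\Lambda_{ij}(t,s)\to
\Theta_{ab}(t,s)-\delta_{ab}\,\frac{\bar\Lambda_a(t,s)}{\alpha_a}.
\]
Let $I_i^b=\sum_{k\in b}W_{ik}r_k$ be the current from population $b$. The
average of $\cov(I_i^b(t),I_j^{b'}(s))$ over distinct $i,j\in a$ tends to
$\kappa J_{ab}J_{ab'}\Theta_{bb'}(t,s)$. These limits sum to zero over $b,b'$.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:cancel}(a), the fluctuation of $\bar r$ equals that of
$\mathbf L\bar r_{\rm X}$ up to $o(N^{-1/2})$ in $L^2$. External neurons are
independent, so $N\cov(\bar r(t),\bar r(s))\to\mathbf\Theta(t,s)$. Subtract the
terms $i=j$ using \eqref{eq:auto}.

For the currents, the average of $I_i^b$ over $i\in a$ is $gJ_{ab}\bar r_b$
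plus a term of variance $O(1/N)$, by Theorem~\ref{th:mf}(b) and
$\|\bX\|\le C_0$. Each $I_i^b$ has bounded variance, so the terms $i=j$ are
negligible. Since $g^2/N\to\kappa$, the stated limit follows. The sum vanishes
because $\bJ\mathbf L=0$.
\end{proof}

In a dense network with external input, the excitatory currents into two
neurons thus have an average covariance of order one, as do the inhibitory
currents. Their contributions to the total current cancel, and the rates retain
an average covariance of order $1/N$. This is the mechanism that \citet{Renart}
proposed for binary neurons.

\end{document}
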